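\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\pmsample}{m_p(d,k,r,\epsilon)}
\newcommand{\amsample}{m_a(d,k,r,\epsilon)}

\title{Plain PCA Suffices for Subspace Learning\\ with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who sees only $r$ coordinates of each example must find a
$k$-dimensional subspace of $\reals^d$ with nearly optimal reconstruction
error. Gonen, Rosenbaum, Eldar and Shalev-Shwartz determined the sample
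complexity of this task when the coordinates are random, and bounded it by an
online bandit method when the learner chooses them. We give short proofs of both
results, with no loss in the constants. The online method turns out to be
unnecessary: one may estimate the diagonal of the covariance matrix, fix a
sampling distribution, and run PCA.
\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) summarizes data by a low-dimensional
subspace. In its usual form it reads every attribute of every example. When
measurements are lost or costly, only a few attributes of each example are
available, and one would like to know how many more examples this makes
necessary.

We use the model of \citet{gonen2016}. Examples are drawn independently from an
unknown distribution $P$ on the Euclidean unit ball of $\reals^d$. Let
$C=\bE[xx^\top]$ and $\inner{A,B}=\tr(A^\top B)$. A rank-$k$ orthogonal
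projection $\Pi$ has loss $\bE\|x-\Pi x\|^2=\tr C-\inner{\Pi,C}$. For a
symmetric matrix $A$, the quantity $\inner{\Pi,A}$ is maximized by the
projection onto $k$ leading eigenvectors of $A$, which we denote by $\Pi_k(A)$.
The \emph{excess loss} of $\Pi$ is therefore
\[
\Delta(\Pi)=\inner{\Pi_k(C)-\Pi,\,C}~.
\]

Fix $2\le r\le d$. In the \emph{passive} setting, each attribute is revealed
independently with probability $p=r/d$. In the \emph{active} setting, the
learner selects up to $r$ attributes of each example. The sample complexities
$\pmsample$ and $\amsample$ are the smallest numbers of examples with which a
learner in the respective setting can ensure $\bE\,\Delta(\hat\Pi)\le\epsilon$
for every $P$. Logarithms are natural throughout.

\subsection{Our Contribution}
\citet{gonen2016} prove one main theorem for each setting (their Theorems~4
and~7):
\begin{align}
\pmsample&=\Theta\big((d/r)^2\,k/\epsilon^2\big)
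 &&(k\le d/2,\ \epsilon<1/128)~,\label{eq:passive}\\
\amsample&\le\max\Big\{8k\cdot\frac{d+r}{r}\cdot\frac{k}{\epsilon^2}\,,\
 \frac{2d^4r}{d+r}\Big\}\log d &&(r\text{ even})~.\label{eq:active}
\end{align}
We prove both in full.

The main simplification concerns (\ref{eq:active}). The original proof relaxes
the problem to the convex hull of the projections and runs Matrix Bandit
Exponentiated Gradient (MBEG), which performs a Bregman projection and changes
its sampling distribution after every example. The analysis imports a regret
theorem \citep{hazan2012} and a procedure for rounding back to a projection
\citep{warmuth2008}, and it treats $r>2$ by a separate variance computation.
Two observations remove all of these steps.
\begin{enumerate}
\item If the attributes are grouped into blocks of size $r/2$, then each example
reveals two blocks. Every even $r$ is then handled exactly like $r=2$.
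\item MBEG keeps the variance of its estimates small in the directions that it
currently favors. But one fixed sampling distribution, which depends only on the
diagonal of $C$, makes the variance $O(d/r)$ in \emph{all} directions at once.
So there is nothing to track, and ordinary PCA applies.
\end{enumerate}
We thus obtain (\ref{eq:active}) from a simpler and faster learner, and we make
no claim about the iterates of MBEG. The only outside result we need is the
Golden--Thompson inequality \citep{golden1965,thompson1965}, on which the
regret analysis of Matrix Exponentiated Gradient also rests \citep{tsuda2005}:
\begin{equation}\label{eq:GT}
\tr e^{A+B}\le\tr(e^Ae^B)\qquad\text{for all real symmetric }A,B~.
\end{equation}

For (\ref{eq:passive}) we keep the original algorithm and hard distributions,
and shorten the lower bound. The original argument converts a subspace learner
into a classifier, cites a lower bound for classification, and then accounts for
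the missing attributes. We read the excess loss off $k$ entries of the output
matrix and compare the laws of the partial observations directly.

\subsection{Related Work}
The closest work is \citet{gonen2016}, and we know of no other proof of
(\ref{eq:active}). As in MBEG, our sampling weight for a pair is a sum of two
scores and a constant. Sampling matrix entries by row and column scores is also
familiar from low-rank approximation \citep{bhojanapalli2015}.

The idea of estimating second moments in a first phase, and then sampling
attributes with smoothed probabilities, was used by \citet{kukliansky2015} for
linear regression. \citet{pavez2018} adapt sampling probabilities to the
estimated diagonal of a covariance matrix. Their error bounds are in entrywise
norms, such as the Frobenius norm, whereas we need to control the top eigenvalue
of the error.

Our probabilistic techniques are classical. Lemma~\ref{lem:spectral} follows the
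trace exponential method of \citet{ahlswede2002}, with the scalar estimate
behind Bernstein's inequality \citep[see also][]{tropp2012}.
Lemma~\ref{lem:pilot} obtains negative moments by integrating a generating
function, as in \citet{chao1972}. The lower bound is an instance of Assouad's
method \citep[see][Chapter~2]{tsybakov2009}. We write out all three arguments.

Bandit PCA \citep{kotlowski2019,blanchard2026} is a related online problem. Its
feedback is the value of a quadratic form at a chosen unit vector, which cannot
in general be computed from $r$ attributes.

\section{The Passive Setting}
We first recall the algorithm and its analysis, in a form that will also serve
the active setting. We then prove the matching lower bound.

\subsection{Partially Observed PCA (POPCA)}
Let $\hat x$ be the example $x$ with its hidden attributes set to zero.
Attributes $i$ and $j$ are both revealed with probability $p_{ij}$, where
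$p_{ii}=p$ and $p_{ij}=p^2$ for $i\ne j$. Hence the matrix $X$ with entries
$\hat x_i\hat x_j/p_{ij}$ has mean $C$. The POPCA algorithm of
\citet{gonen2016} averages $m$ such matrices into $\hat C$ and returns
$\Pi_k(\hat C)$.

\subsection{Analysis of POPCA}
The following is the usual argument for empirical risk minimization. Part~(b)
and the corollary are as in \citet{gonen2016}.

\begin{lemma}\label{lem:erm}
Let $\hat C$ be a random symmetric matrix with mean $C$, and let
$\hat\Pi=\Pi_k(\hat C)$.
\begin{enumerate}
\item[(a)] $\bE\,\Delta(\hat\Pi)\le k\,\bE\,\lmax(\hat C-C)$.
\item[(b)] If $\hat C$ is the average of $m$ independent copies of $X$, then
$\bE\,\Delta(\hat\Pi)\le(k\,\bE\|X\|_F^2/m)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\inner{\Pi_k(C),C}=\bE\inner{\Pi_k(C),\hat C}\le\bE\inner{\hat\Pi,\hat C}$,
we have $\bE\,\Delta(\hat\Pi)\le\bE\inner{\hat\Pi,\hat C-C}$. The last inner
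product is at most $k\lmax(\hat C-C)$, and also at most
$\sqrt k\,\|\hat C-C\|_F$. In case~(b), independence gives
$\bE\|\hat C-C\|_F^2\le\bE\|X\|_F^2/m$.
\end{proof}

For POPCA, $\bE\|X\|_F^2=\bE\sum_{i,j}x_i^2x_j^2/p_{ij}\le p^{-2}$, so part~(b)
gives the upper bound in (\ref{eq:passive}).

\begin{corollary}\label{cor:popca}
$\pmsample\le\lceil(d/r)^2k/\epsilon^2\rceil$.
\end{corollary}

\subsection{Optimality of POPCA}
\begin{theorem}\label{thm:lower}
If $k\le d/2$ and $0<\epsilon\le1/4$, then
$\pmsample\ge(d/r)^2k/(128\epsilon^2)$. Together with
Corollary~\ref{cor:popca}, this proves (\ref{eq:passive}).
\end{theorem}
\begin{proof}
Let $\alpha=4\epsilon$. For $\tau\in\{\pm1\}^k$, let $P_\tau$ be the law of
\[
x=\sigma\,(e_j+z\,e_{j+k})/\sqrt2~,
\]
where $j$ is uniform in $[k]$, the sign $z$ has mean $\alpha\tau_j$ given $j$,
and $\sigma$ is an independent uniform sign. On each pair of coordinates
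$\{j,j+k\}$, the matrix $C$ equals
$\frac1{2k}\left(\begin{smallmatrix}1&\alpha\tau_j\\
\alpha\tau_j&1\end{smallmatrix}\right)$, and its other entries vanish. Its $k$
largest eigenvalues therefore sum to $(1+\alpha)/2$. Given the output $\hat\Pi$,
put $y_j=2\hat\Pi_{j,j+k}$. This is an entry of the orthogonal matrix
$2\hat\Pi-I$, so $|y_j|\le1$. The diagonal contributes at most $1/2$ to
$\inner{\hat\Pi,C}$, whence
\begin{equation}\label{eq:entries}
\Delta(\hat\Pi)\ge\frac\alpha2\Big(1-\frac1k\sum_{j=1}^k\tau_jy_j\Big)~.
\end{equation}

Fix $j$ and all the signs $\tau_i$ with $i\ne j$. Let $Q_\pm$ be the law of one
observation (the revealed positions and their values) when $\tau_j=\pm1$. Under
both laws, the outcomes that show nonzero values at both $j$ and $j+k$ have
total probability $\beta=p^2/k$. Such an outcome determines $z$, and on it
$Q_\pm=(1\pm\alpha z)(Q_++Q_-)/2$. On every other outcome $Q_+=Q_-$, because
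each of $\sigma$ and $\sigma z$ alone is a uniform sign. Summing over outcomes,
\[
a:=\sum\sqrt{Q_+Q_-}=1-\beta+\beta\sqrt{1-\alpha^2}\ge1-\beta\alpha^2~.
\]
For the laws $Q_\pm^m$ of $m$ observations, the corresponding sum is $a^m$.
Write $|u-v|=|\sqrt u-\sqrt v|\,(\sqrt u+\sqrt v)$ and apply Cauchy--Schwarz to
get
\[
\frac{\bE_+y_j-\bE_-y_j}2\le\frac12\sum|Q_+^m-Q_-^m|
\le\sqrt{1-a^{2m}}\le\alpha\sqrt{2m\beta}~.
\]
So $\bE[\tau_jy_j]\le\alpha\sqrt{2m\beta}$ for every $j$ when $\tau$ is uniform.
By (\ref{eq:entries}), a learner that succeeds on every $P_\tau$ must satisfy
$\epsilon\ge2\epsilon(1-\alpha\sqrt{2m\beta})$. This means
$m\ge1/(8\beta\alpha^2)=k/(128p^2\epsilon^2)$.
\end{proof}

\section{The Active Setting}
In this section $r$ is even. Put $\rho=(d+r)/r$ and $b=\lceil2d/r\rceil$, and
note that
\[
b\le d~,\qquad b+1\le2\rho\le d+2~,\qquad\rho\ge2~.
\]

\subsection{Two-Phase PCA}
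\subsubsection{Blocks}
Partition the attributes into $b$ blocks of size at most $r/2$. Let $x^{(s)}$ be
$x$ with the attributes outside block $s$ set to zero. By observing blocks $s$
and $q$, the learner can compute
\[
B_{sq}=x^{(s)}x^{(q)\top}+x^{(q)}x^{(s)\top}\quad(s\ne q)~,\qquad
B_{ss}=x^{(s)}x^{(s)\top}~.
\]
The matrices $B_{sq}$ with $s\le q$ have disjoint supports and sum to $xx^\top$.
Thus $\sum_{s\le q}\|B_{sq}\|_F^2\le1$, and each has spectral norm at most $1$.
For $s\ne q$, orthogonality gives
$B_{sq}^2=\|x^{(q)}\|^2B_{ss}+\|x^{(s)}\|^2B_{qq}$, while
$B_{ss}^2=\|x^{(s)}\|^2B_{ss}$. Since $\|x\|\le1$, any positive numbers
$v_{sq}=v_{qs}$ satisfy
\begin{equation}\label{eq:squares}
\sum_{s\le q}\frac{B_{sq}^2}{v_{sq}}
=\sum_s\Big(\sum_q\frac{\|x^{(q)}\|^2}{v_{sq}}\Big)B_{ss}
\preceq\sum_s\frac{B_{ss}}{\min_qv_{sq}}~.
\end{equation}

\subsubsection{Sampling according to the diagonal}
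Let $c_s=\bE\|x^{(s)}\|^2$, so that $\sum_sc_s\le1$. The matrix $\bE B_{ss}$ is
positive semidefinite, is supported on block $s$, and has trace $c_s$. Taking
expectations in (\ref{eq:squares}) therefore gives
\begin{equation}\label{eq:key}
\bE\sum_{s\le q}\frac{B_{sq}^2}{v_{sq}}\preceq
\Big(\max_{s,q}\frac{c_s}{v_{sq}}\Big)I~.
\end{equation}
This inequality is the heart of the proof. If the pair $(s,q)$ is drawn with
probability $v_{sq}$, the left side is the second moment of the unbiased
estimate $B_{sq}/v_{sq}$. We can afford $v_{sq}\ge(c_s+c_q)/(b+1)$, and then the
right side is at most $(b+1)I$.

Algorithm~\ref{alg} replaces the unknown $c_s$ by empirical averages. When there
are few blocks, it skips this phase and samples uniformly. Given the weights,
the matrices $X_t$ are i.i.d.\ with mean $C$.

\begin{algorithm}[ht]
\caption{Two-Phase PCA}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $k$, $r$, $m$
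\IF{$b\le7\log d$}
\STATE $w_{sq}=1$ for all $s,q$
\ELSE
\STATE observe each block in $b^2$ examples, two blocks at a time
($b^2\lceil b/2\rceil$ examples in all)
\STATE let $\hat c_s$ be the average of the $b^2$ observed values of
$\|x^{(s)}\|^2$
\STATE $w_{sq}=\hat c_s+\hat c_q+1/b$ for all $s,q$
\ENDIF
\STATE $Z=\sum_{s\le q}w_{sq}$
\FOR{$t=1$ \TO $m$}
\STATE draw a pair $s\le q$ with probability $w_{sq}/Z$
\STATE observe blocks $s$ and $q$ of a fresh example and set
$X_t=ZB_{sq}/w_{sq}$
\ENDFOR
\STATE return $\hat\Pi=\Pi_k(\hat C)$, where $\hat C=\frac1m\sum_tX_t$
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis of Two-Phase PCA}
\begin{theorem}\label{thm:active}
For every $k\le d$, every even $r$ with $2\le r\le d$, and every $\epsilon>0$,
Algorithm~\ref{alg} with a suitable $m$ attains (\ref{eq:active}). That is,
counting the examples of both phases,
\[
\amsample\le\max\{8k^2\rho/\epsilon^2,\ 2d^4/\rho\}\cdot\log d~.
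\]
\end{theorem}

We need one lemma for each phase. Both concern the case $b>7\log d$, in which
certainly $b\ge3$. The extent to which the first phase underestimates the $c_s$
is measured by
\[
K=\max_s\frac{c_s}{\hat c_s+2/(3b)}~.
\]

\begin{lemma}\label{lem:pilot}
$\bE K\le b^{1/b}$.
\end{lemma}
\begin{proof}
Fix $s$ with $c_s>0$. The $s$-th ratio equals $\mu/(N+2b/3)$, where
$N=b^2\hat c_s$ is a sum of independent $[0,1]$-valued variables and
$\mu=\bE N$. For $0<u<1$ and $0\le y\le1$ we have $(1-u)^y\le1-uy$, so
$\bE(1-u)^N\le e^{-u\mu}$. Since $(b+1)/2\le2b/3$, the AM--GM inequality and the
beta integral give
\[
\bE\,\frac1{(N+2b/3)^b}\le\bE\,\frac1{(N+1)\cdots(N+b)}
=\bE\int_0^1\frac{(1-u)^Nu^{b-1}}{(b-1)!}\,du
\le\int_0^\infty\frac{e^{-u\mu}u^{b-1}}{(b-1)!}\,du=\frac1{\mu^b}~.
\]
Each of the $b$ ratios thus has $b$-th moment at most $1$, and
$(\bE K)^b\le\bE K^b\le b$.
\end{proof}

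\begin{lemma}\label{lem:spectral}
Condition on the first phase. For every $0<\theta\le1/b$,
\[
\bE\,\lmax(\hat C-C)\le\frac{Z\log d}{\theta m}+\frac{\theta K}2~.
\]
\end{lemma}
\begin{proof}
Let $Y_t=\theta X_t/Z$, $H=\bE Y_t=\theta C/Z\succeq0$ and
$\gamma=\theta^2K/(2Z)$. From $n!\ge2\cdot3^{n-2}$ for $n\ge2$, we have
$e^y\le1+y+y^2/(2(1-R/3))$ whenever $|y|\le R<3$. If the pair $(s,q)$ is drawn,
this applies to the eigenvalues of $Y_t=\theta B_{sq}/w_{sq}$ with
$R=\theta/w_{sq}\le1$. Averaging over the pair and the example,
\begin{equation}\label{eq:mgf}
\bE\,e^{Y_t}\preceq I+H+\frac{\theta^2}{2Z}\,
\bE\sum_{s\le q}\frac{B_{sq}^2}{w_{sq}-\theta/3}
\preceq I+H+\gamma I\preceq e^\gamma(I+H)~.
\end{equation}
The middle step is (\ref{eq:key}), with
$v_{sq}=w_{sq}-\theta/3\ge\hat c_s+2/(3b)$.

Next, if a symmetric matrix $A$ has orthonormal eigenvectors $u_i$ and
eigenvalues $\lambda_i$, then by Jensen's inequality
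\begin{equation}\label{eq:tangent}
\tr\big(e^A(I+H)\big)=\sum_ie^{\lambda_i}(1+u_i^\top Hu_i)
\le\sum_ie^{u_i^\top(A+H)u_i}\le\sum_iu_i^\top e^{A+H}u_i=\tr e^{A+H}~.
\end{equation}
Let $S_t=\sum_{i\le t}(Y_i-H)$ and take $A=S_{t-1}-H$. Applying (\ref{eq:GT}),
(\ref{eq:mgf}) and (\ref{eq:tangent}) in turn,
\[
\bE\big[\tr e^{S_t}\mid S_{t-1}\big]\le\tr\big(e^A\,\bE e^{Y_t}\big)
\le e^\gamma\tr\big(e^A(I+H)\big)\le e^\gamma\tr e^{S_{t-1}}~.
\]
Hence $\bE\,\lmax(S_m)\le\log\bE\tr e^{S_m}\le\log d+\gamma m$. The lemma
follows because $\hat C-C=ZS_m/(\theta m)$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:active})]
The two terms of the maximum are equal at $\epsilon=2k\rho/d^2$, and the bound
is constant for larger $\epsilon$. We may therefore assume that
$\delta:=\epsilon/k\le2\rho/d^2\le(d+2)/d^2\le1$. Our budget is then
$M=8\rho\log d/\delta^2>8$. Take $m=\lceil7M/8\rceil\le M$.

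If $b\le7\log d$, there is no first phase, and
$\bE\|X_t\|_F^2\le Z=b(b+1)/2\le7\rho\log d$. Lemma~\ref{lem:erm}(b) gives
$\bE\,\Delta(\hat\Pi)\le\sqrt k\,\delta\le\epsilon$.

Otherwise $d\ge b>7\log d$, which forces $d>12$. So $\theta:=6\delta/7$
satisfies $\theta\le1/d\le1/b$. Since $Z=(b+1)(\sum_s\hat c_s+1/2)$, we have
$\bE Z\le3\rho$. By Lemma~\ref{lem:pilot}, $\bE K\le e^{1/7}\le7/6$.
Lemmas~\ref{lem:erm}(a) and~\ref{lem:spectral} now give
\[
\bE\,\Delta(\hat\Pi)\le k\Big(\frac{3\rho\log d}{\theta m}
+\frac{7\theta}{12}\Big)\le k\Big(\frac\delta2+\frac\delta2\Big)=\epsilon~.
\]
Finally, the first phase uses at most $\rho b^2$ examples. As $\log d>2$ and
$\theta\le1/b$,
\[
\frac M8=\frac{36}{49}\cdot\frac{\rho\log d}{\theta^2}
\ge\frac{72}{49}\,\rho b^2\ge\rho b^2+1~,
\]
so the two phases together use at most $\rho b^2+7M/8+1\le M$ examples.
\end{proof}

\subsection{Comparison with MBEG}
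The proof used the restriction on $\epsilon$ only to ensure $\delta\le1$ and
$\theta\le1/b$. It therefore shows that $\amsample\le8k^2\rho\log d/\epsilon^2$
whenever $\epsilon\le k/b$. The dependence on $d/r$ is thus linear for
$\epsilon$ up to order $kr/d$, where (\ref{eq:active}) gives this only up to
order $k/(dr)$.

The running time is also smaller. MBEG spends $O(d^3)$ operations on each
example. Algorithm~\ref{alg} spends $O(r^2+\log d)$ on each example and performs
one eigendecomposition at the end.

\section{Discussion}
In both settings it suffices to apply PCA to an unbiased estimate of the
covariance matrix. The advantage of the active learner in (\ref{eq:active})
comes from inequality (\ref{eq:key}), and exploiting it takes one round of
adaptation to the diagonal of $C$. This bears out the suggestion of
\citet{gonen2016} that single attributes should be used in addition to products
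of pairs.

They also ask whether a linear dependence on $d/r$ is possible for every
$\epsilon$. Our argument does not settle this, since it requires $\theta\le1/b$
and a first phase of order $b^3$ examples. Truncating rare large observations
is a natural way to try to relax these requirements.

\end{document}
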